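\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}

\title{Two-Sample Testing on Pairwise Comparisons:\\ A Short Proof by Sample Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deciding whether two populations share the same preferences is a basic task in the analysis of comparison data. Rastogi, Balakrishnan, Shah and Singh gave a test which, from $k\ge 2$ comparisons of each pair of $d$ items, detects a normalized Frobenius distance of order $1/\sqrt{kd}$ between two arbitrary matrices of winning probabilities. Their proof obtains the variance of the test statistic by computer algebra. We prove their theorem, for the same statistic and threshold, without computing this variance. Each summand of the statistic is the conditional expectation of a product of two independent variables, so Jensen's inequality bounds its second moment in one line. The same bound gives their guarantee for random designs. We also give a short proof of their matching lower bound under moderate stochastic transitivity. All proofs are self-contained and all constants are explicit.
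\end{abstract}

\section{Introduction}

Crowd workers choosing between two photographs, teams playing matches, and students comparing two essays all produce pairwise comparisons. When such data come from two sources, a first question is whether the same winning probabilities govern both. \citet{rbss} posed this as a minimax testing problem. Their main theorem (Theorem~1; we use the numbering of the arXiv version) says that an explicit quadratic test succeeds at squared separation of order $1/(kd)$, with no assumption on the probabilities.

The difficulty of that theorem lies in bounding the variance of the statistic, whose square is a quartic polynomial in binomial counts. In this paper we show that the square never has to be expanded. Cut each sample in two, and estimate the difference of the winning probabilities once from each part. The two estimates $A$ and $B$ are independent, and the corresponding summand of the statistic is a multiple of $\E[AB\mid\text{counts}]$. The required bound then follows from $\E[(AB)^2]=\E[A^2]\,\E[B^2]$. The split occurs only in the analysis, and the test is unchanged.

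\paragraph{Contributions.} We give new proofs of three results of \citet{rbss}.
\begin{itemize}
\item First, we prove their main theorem (Theorem~\ref{thm:main}) for every $k\ge2$, in both the symmetric and the asymmetric setting. The entire proof is Section~\ref{sec:proofmain}. Its only tools are the inequalities of Jensen and Chebyshev.
\item Second, we derive their guarantee for random numbers of comparisons (Corollary~\ref{cor:random}) from the same lemma.
\item Third, we prove their matching lower bound (Theorem~\ref{thm:lower}) using independent signs in place of random matchings and derangement counts. This proof also shows that $k\ge2$ remains necessary under moderate stochastic transitivity.
\end{itemize}

\paragraph{Related literature.}
Up to a weight, each summand of the statistic is the two-sample U-statistic of \citet{chenqin} applied to Bernoulli data. The shortest earlier route to Theorem~\ref{thm:main} that we know is therefore the exact variance calculation for U-statistics \citep{hoeffding48,chenqin,wei}. One centers the observations, rewrites the centered summand as two linear and three quadratic sums, checks that these are uncorrelated, evaluates their five variances, and bounds the total. Our proof replaces these steps with one conditional expectation and one factorization (Table~\ref{tab:routes}).

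Products of two half-sample estimates are well known to be easy to analyze. In the work closest to ours, \citet{ghosh} used them to obtain the same separation rate for random graphs. They also appear in mean testing \citep{canonne,dkp} and in kernel testing \citep{shekhar}. These papers analyze tests that really split the data, so their guarantees do not concern the test in Theorem~\ref{thm:main}.

The principle linking the two kinds of statistic is classical: conditioning or symmetrizing an unbiased estimator cannot increase its variance \citep{rao,halmos,blackwell}. The same use of convexity underlies the tail bounds for U-statistics of \citet{hoeffding63} and the decoupling of quadratic forms \citep[Chapter~6]{vershynin}. Recently, \citet{kim} averaged a different split statistic over its splits to construct private two-sample tests. We claim neither the splitting nor the averaging as new. Our contribution is to observe that together they remove the computation from the theorem of \citet{rbss}. The lower bound uses the standard second-moment method with random signs \citep{ingster}; the point there is to place the signs where the transitivity constraints are inactive.

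\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Argument & Statistic & Control of the variance\\
\midrule
\citet{rbss} & that of Algorithm 1 & computer algebra\\
\citet{hoeffding48}, \citet{chenqin} & covers that of Algorithm 1 & exact five-term formula\\
\citet{ghosh} & a different, split statistic & independence of the halves\\
This paper & that of Algorithm 1 & Jensen and independence\\
\bottomrule
\end{tabular}
\caption{\small Routes to the upper bound of order $1/(kd)$ on the squared critical radius.}
\label{tab:routes}
\end{table}

\paragraph{Organization.} Section~\ref{sec:background} fixes notation. Section~\ref{sec:results} states the test and the results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:discussion} describes the limits of the method.

\section{Background and problem formulation}
\label{sec:background}

We recall the framework of \citet{rbss}.

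\subsection{Problem statement}

There are $d\ge2$ items and two unknown matrices $P=(p_{ij})$ and $Q=(q_{ij})$ in $[0,1]^{d\times d}$. Their $(i,j)$ entries are the probabilities that $i$ beats $j$ in the two populations. Each pair $(i,j)$ in a set $\cE$ is compared $k^p_{ij}$ times in the first population and $k^q_{ij}$ times in the second. Given these numbers, the observed win counts
\[
X_{ij}\sim\Bin(k^p_{ij},p_{ij}),\qquad Y_{ij}\sim\Bin(k^q_{ij},q_{ij}),\qquad (i,j)\in\cE,
\]
are mutually independent.

\medskip
\noindent\emph{Symmetric setting:} $\cE=\{(i,j):i<j\}$, with $p_{ji}=1-p_{ij}$ and $q_{ji}=1-q_{ij}$.

\smallskip
\noindent\emph{Asymmetric setting:} $\cE=\{(i,j):i\ne j\}$, with no relation between the entries.

\medskip
\noindent No item is compared with itself, so the diagonal entries are placeholders, which we set to $\frac12$.

\paragraph{Hypothesis test.} For $P,Q$ in a class $\cM$ and $\epsilon>0$, the task is to decide between
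\begin{equation}
H_0: P=Q \qquad\text{and}\qquad H_1: \tfrac1d\fro{P-Q}\ge\epsilon. \label{eq:test}
\end{equation}
Write $\Delta=\sum_{(i,j)\in\cE}(p_{ij}-q_{ij})^2$. In both settings, $\Delta=0$ under $H_0$ and $\Delta\ge d^2\epsilon^2/2$ under $H_1$.

\subsection{Hypothesis testing and risk}

The \emph{risk} of a test is its worst-case probability of rejecting under $H_0$ (Type I error) plus its worst-case probability of accepting under $H_1$ (Type II error). The \emph{critical radius} $\epsilon_\cM$ is the infimum of those $\epsilon$ at which some test has risk at most $\frac13$.

\subsection{Pairwise-comparison models}

The \emph{model-free} class contains all matrices allowed above. A matrix $M$ with $M_{ji}=1-M_{ij}$ satisfies \emph{moderate stochastic transitivity} (MST) if, after relabeling the items,
\[
M_{i\ell}\ge\min\{M_{ij},M_{j\ell}\}\qquad\text{for all } i<j<\ell .
\]
It satisfies \emph{weak stochastic transitivity} (WST) if, after relabeling, $M_{ij}\ge\frac12$ for all $i<j$. These two classes enter only in the lower bound.

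\section{Main results}
\label{sec:results}

\subsection{Test and guarantees}

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1} \citep{rbss}.

\smallskip
\textbf{Input:} For each $(i,j)\in\cE$, the numbers $(m,n,X,Y)=(k^p_{ij},k^q_{ij},X_{ij},Y_{ij})$.

\smallskip
\textbf{Test statistic:} $T=\sum_{(i,j)\in\cE}T_{ij}$, where for $m,n\ge2$
\begin{equation}
T_{ij}=h\left[\frac{X(X-1)}{m(m-1)}+\frac{Y(Y-1)}{n(n-1)}-\frac{2XY}{mn}\right],\qquad h=\frac{mn}{m+n}, \label{eq:stat}
\end{equation}
and $T_{ij}=h=0$ otherwise.

\smallskip
\textbf{Output:} Reject $H_0$ if and only if $T\ge 11d$.
\end{minipage}}
\end{center}

\noindent Putting \eqref{eq:stat} over the denominator $(m-1)(n-1)(m+n)$ gives the formula as originally stated. The following is Theorem~1 of \citet{rbss}, with an explicit constant.

\begin{theorem}\label{thm:main}
Let $\cM$ be the model-free class, in either setting, and let $k^p_{ij}=k^q_{ij}=k\ge2$ for all $(i,j)\in\cE$. If $\epsilon^2\ge \dfrac{88}{kd}$, then Algorithm 1 has risk at most $\frac13$ for the problem \eqref{eq:test}.
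\end{theorem}

Next, let all the $k^p_{ij}$ and $k^q_{ij}$ be independent draws from one distribution on the nonnegative integers. Denote its mean by $\mu\in(0,\infty)$, its standard deviation by $\sigma$, and its mass at $1$ by $p_1$. As in Corollary~2 of \citet{rbss}, assume that
\begin{equation}
\mu\ge c_1p_1\quad\text{and}\quad \mu\ge c_2\sigma\qquad\text{for some } c_1,c_2>1. \label{eq:design}
\end{equation}

\begin{corollary}\label{cor:random}
Let $\cM$ be the model-free class, in either setting, with a random design satisfying \eqref{eq:design}. Put $\gamma=\frac14(1-1/c_1)^4$. If $\epsilon^2\ge\dfrac{16}{\gamma^2}\max\Big\{\dfrac1{\mu d},\dfrac1{d^2}\Big\}$, then Algorithm 1 has risk at most $\frac13$.
\end{corollary}

\paragraph{Proof sketch for Theorem~\ref{thm:main}.} We show that $T_{ij}=h\,\E[AB\mid X,Y]$, where $A$ and $B$ are independent, with mean $p_{ij}-q_{ij}$ and variance at most $1/h$. Hence $\E[T_{ij}^2]\le(1+\E[T_{ij}])^2$. Summing over pairs gives $\Var[T]\le d^2+2\,\E[T]$, and Chebyshev's inequality bounds both errors.

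\subsection{Converse result}

The first assertion below is Theorem~3 of \citet{rbss}, with an explicit constant. The second carries the impossibility at $k=1$ from the model-free class (their Proposition~4) to MST and WST, with a smaller constant.

\begin{theorem}\label{thm:lower}
Let $\cM$ be the MST, WST or model-free class in the symmetric setting, with $k\ge1$ comparisons per pair from each population. If $\epsilon^2\le\dfrac1{18kd}$, then every test has risk at least $\frac12$. If $k=1$ and $\epsilon\le\frac16$, then every test has risk at least $1$.
\end{theorem}

\noindent Thus $\frac1{18kd}\le\epsilon_\cM^2\le\frac{88}{kd}$ for all three classes and all $k\ge2$. The first assertion also holds in the asymmetric setting with $2k$ in place of $k$. Indeed, the matrices in the proof satisfy $M_{ji}=1-M_{ij}$, so observing both orders of a pair just doubles its sample size.

\section{Proofs}
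\label{sec:proofs}

Section~\ref{sec:proofmain} proves the main theorem and does not depend on the two subsections after it.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proofmain}

We need one lemma about a single pair, proved in Section~\ref{sec:prooflemma}.

\begin{lemma}\label{lem:pair}
Fix a pair $(i,j)$ and its sample sizes $m,n$, and put $s=h\,(p_{ij}-q_{ij})^2$. Then
\[
\E[T_{ij}]=s\qquad\text{and}\qquad \E[T_{ij}^2]\le(1+s)^2 .
\]
\end{lemma}

\noindent In particular $\Var[T_{ij}]\le1+2s$. Here $h=k/2$ and $T$ has at most $d^2$ independent summands, so
\[
S:=\E[T]=k\Delta/2,\qquad \Var[T]\le d^2+2S .
\]
Under $H_0$ we have $S=0$, and Chebyshev's inequality gives $\Pbb(T\ge11d)\le\frac1{121}$. Under $H_1$ we have $S\ge kd^2\epsilon^2/4\ge22d\ge44$, and Chebyshev's inequality gives
\[
\Pbb(T<11d)\le\Pbb\big(|T-S|>S/2\big)\le\frac{4d^2}{S^2}+\frac8S\le\frac1{121}+\frac2{11}.
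\]
The risk is therefore at most $\frac{24}{121}<\frac13$. \qed

\subsubsection{Proof of Lemma~\ref{lem:pair}}
\label{sec:prooflemma}

Assume $m,n\ge2$, since otherwise $T_{ij}=s=0$. Write $X=x_1+\dots+x_m$ and $Y=y_1+\dots+y_n$ as sums of the individual Bernoulli outcomes. Given $(X,Y)$, the wins in each sample occupy a uniformly random set of positions, independently for the two samples. Hence, for $a\ne a'$ and $b\ne b'$,
\begin{equation}
\E\big[(x_a-y_b)(x_{a'}-y_{b'})\,\big|\,X,Y\big]=\frac{X(X-1)}{m(m-1)}+\frac{Y(Y-1)}{n(n-1)}-\frac{2XY}{mn}=\frac{T_{ij}}h. \label{eq:cond}
\end{equation}

Cut each sample into two parts of sizes as equal as possible, so that each part holds at least a quarter of its sample. Let $A$ be the average of the first part of the $x$'s minus the average of the first part of the $y$'s. Define $B$ in the same way from the second parts. Then $AB$ is an average of products of the kind in \eqref{eq:cond}, so
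\begin{equation}
T_{ij}=h\,\E[AB\mid X,Y]. \label{eq:key}
\end{equation}
The variables $A$ and $B$ are independent. Each has mean $p_{ij}-q_{ij}$ and variance at most $\frac14\big(\frac4m+\frac4n\big)=\frac1h$, because one outcome has variance at most $\frac14$. By \eqref{eq:key} and Jensen's inequality,
\[
\E[T_{ij}]=h\,\E[A]\,\E[B]=s,\qquad \E[T_{ij}^2]\le h\,\E[A^2]\cdot h\,\E[B^2]\le(1+s)^2 .
\]
This proves the lemma, and with it Theorem~\ref{thm:main}. \qed

\paragraph{Other error levels.} For any threshold $t>0$, the two Chebyshev bounds above sum to at most $2d^2/t^2+8/S$ once $S\ge2t$. So for $\nu\in(0,1)$ the risk is at most $\nu$ whenever $t\ge2d/\sqrt\nu$ and $kd^2\epsilon^2\ge\max\{8t,64/\nu\}$. This covers the threshold $d\sqrt{24(2-\nu)/\nu}$ proposed by \citet{rbss}.

\subsection{Proof of Corollary~\ref{cor:random}}

Now $m$, $n$ and $h$ are random, and we need two facts about $h$. First, $h^2\le mn/4$, so $\E[h^2]\le\mu^2/4$. Second, the Cauchy--Schwarz inequality and $\sigma\le\mu$ give
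\[
(\mu-p_1)^4=\big(\E[mn\,\mathbf 1\{m,n\ge2\}]\big)^2\le\E[h]\;\E[mn(m+n)]=\E[h]\cdot2\mu(\mu^2+\sigma^2)\le4\mu^3\,\E[h].
\]
Since $\mu-p_1\ge(1-1/c_1)\mu$, it follows that $\E[h]\ge\gamma\mu$.\footnote{This step also closes a small gap. The lower bound on $\E[h]$ in Section~6.1.1 of the arXiv version of \citet{rbss} is at most $\mu/2-2p_1$. That quantity is negative for some distributions satisfying \eqref{eq:design}, such as the uniform distribution on $\{1,2\}$.}

Apply Lemma~\ref{lem:pair} conditionally on $(m,n)$, and use $(1+s)^2\le2+2s^2\le2+2h^2(p_{ij}-q_{ij})^2$. The summands $T_{ij}$ are still independent, so
\[
S:=\E[T]=\E[h]\,\Delta\ge\gamma\mu\Delta,\qquad \Var[T]\le\sum_{(i,j)\in\cE}\E[T_{ij}^2]\le2d^2+\mu^2\Delta/2 .
\]
Under $H_0$ we have $S=\Delta=0$, so $\Pbb(T\ge11d)\le\frac2{121}$. Under $H_1$ we have $\Delta\ge8\gamma^{-2}\max\{d/\mu,1\}$, and hence $S\ge8d/\gamma\ge32d$. Therefore
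\[
\Pbb(T<11d)\le\frac{4\,\Var[T]}{S^2}\le\frac{8d^2}{S^2}+\frac2{\gamma^2\Delta}\le\frac1{128}+\frac14 .
\]
The two errors sum to less than $\frac13$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Construction.} Let $\cC=\{(i,j):i\le d/2<j\}$. Its size $N=\lfloor d^2/4\rfloor$ lies between $2d^2/9$ and $d^2/4$. Fix $\eta\in(0,\frac14]$. For $\xi\in[-1,1]^{\cC}$, define a matrix $M^\xi$ by
\[
M^\xi_{ij}=\tfrac34+\eta\,\xi_{ij}\ \text{ on }\cC,\qquad M^\xi_{ij}=\tfrac12\ \text{ for all other } i\le j,\qquad M^\xi_{ji}=1-M^\xi_{ij}.
\]
All entries above the diagonal lie in $[\frac12,1]$, so $M^\xi$ is WST. If $i<j<\ell$, then $(i,j)$ and $(j,\ell)$ cannot both belong to $\cC$. Thus $\min\{M^\xi_{ij},M^\xi_{j\ell}\}=\frac12\le M^\xi_{i\ell}$, and $M^\xi$ is MST.

We compare the null $P=Q=M^0$ with the alternative $P=M^0$, $Q=M^\xi$, where the $\xi_{ij}$ are independent uniform signs. Every such alternative has
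\begin{equation}
\frac1{d^2}\fro{P-Q}^2=\frac{2N\eta^2}{d^2}\ge\frac{4\eta^2}9. \label{eq:sep}
\end{equation}

\paragraph{Bounding the risk.} We let the test see the individual outcomes, which can only help it, and write $\E_0$ for expectation under the null. Only the second sample's outcomes at pairs in $\cC$ depend on $\xi$. One such outcome $y\in\{0,1\}$ has likelihood ratio $1+\xi_{ij}w$, where $w=\frac{16}3\eta\,(y-\frac34)$. Note that $\E_0[w]=0$ and $\theta:=\E_0[w^2]=\frac{16}3\eta^2\le\frac13$.

The likelihood ratio $L$ of the mixture is the product of these $kN$ factors, averaged over $\xi$. With $\xi'$ an independent copy of $\xi$,
\begin{equation}
\E_0[L^2]=\E_{\xi,\xi'}\prod_{(i,j)\in\cC}(1+\xi_{ij}\xi'_{ij}\theta)^k=\left[\frac{(1+\theta)^k+(1-\theta)^k}2\right]^N\le\cosh(k\theta)^N\le e^{Nk^2\theta^2/2}. \label{eq:second}
\end{equation}
Since $\E_0[L]=1$, the Cauchy--Schwarz inequality shows that any test $\phi\in\{0,1\}$ has risk at least
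\[
\E_0[\phi]+\E_0[L(1-\phi)]=1-\E_0\big[(L-1)(\phi-\tfrac12)\big]\ge1-\tfrac12\sqrt{\E_0[L^2]-1}.
\]

For the first assertion, take $\eta^2=1/(8kd)\le\frac1{16}$. Then \eqref{eq:second} gives $\E_0[L^2]\le e^{1/18}<2$, so the risk is at least $\frac12$, while the squared separation in \eqref{eq:sep} is at least $1/(18kd)$.

For the second, take $k=1$ and $\eta=\frac14$. Then the bracket in \eqref{eq:second} equals $1$, so the risk is at least $1$, while the squared separation is at least $\frac1{36}$. \qed

\section{Discussion and open problems}
\label{sec:discussion}

Identity \eqref{eq:key} explains the form of Algorithm 1: its statistic is the product of two half-sample estimates, averaged over all ways of choosing the halves. The hypothesis $k\ge2$ is exactly what allows a sample to be cut in two. Jensen's inequality does lose a constant factor, so the exact variance formula remains the right tool for studentizing $T$ or finding sharp constants.

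We have not revisited the results of \citet{rbss} on strong stochastic transitivity, parameter-based models or ranking data. For the first two, their information-theoretic bounds on $\epsilon_\cM^2$ leave a gap between the orders $1/(kd^{3/2})$ and $1/(kd)$. Our construction does not narrow this gap, because independent signs violate the monotonicity that those models require.

\end{document}
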